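# The Halving Algorithm Is Nearly Optimal over a Suitable Superclass

Claude

*Autonomous unpublished manuscript*

**Abstract.** The halving algorithm proposes the majority vote of all concepts that agree with the counterexamples received so far. Maass and Turán showed that it may need $\Omega(\log n)$ counterexamples on a class for which two suffice. We ask whether the fault lies with majority voting or with the choice of the voters. We show that every concept class $\mathcal C$ that can be learned with $d$ counterexamples is contained in a class over the same domain whose halving algorithm learns $\mathcal C$ with $O(d\log d)$ counterexamples, however large the domain is. New voters are indispensable: there are classes with $d\le 3$ on which every weighting of the original concepts needs $\Omega(\log|\mathcal C|)$ counterexamples. The upper bound rests on a signed measure that is nonnegative on all samples of size at most $m$ and gives mass $(md)^{-O(d)}$ to every realizable one. We determine the best possible exponent in this statement up to a constant factor, for all $m$ and $d$.

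**Keywords.** On-line learning, equivalence queries, halving algorithm, Littlestone dimension, signed measures

## 1. Introduction

This paper examines how much is lost if an on-line learner forms all of its hypotheses by a majority vote among sets that were fixed in advance. The setting is learning with arbitrary equivalence queries (Angluin, 1988; Littlestone, 1988). A target concept is taken from a known class $\mathcal C$ of subsets of a finite domain $X$. The learner proposes subsets of $X$, and every wrong proposal is answered by a point on which it errs. Following Maass and Turán (1992), we write $\text{LC-ARB}(\mathcal C)$ for the number of counterexamples that the best learner needs in the worst case. This number is also known as the Littlestone dimension of $\mathcal C$.

The classical algorithm for this model is the *halving algorithm* (Barzdin & Freivalds, 1972). Each concept casts one vote on every point, and it loses its vote when it is refuted. At most $\log|\mathcal C|$ counterexamples can occur. Maass and Turán (1992, Proposition 5.2) proved that the algorithm can be arbitrarily far from optimal. Their class $\text{TAGGED-SINGLETON}_n$ is learnable with two counterexamples, while the halving algorithm needs $\Omega(\log n)$.

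That particular class is easy to repair. It consists of the empty set, some one-element sets called tags, and some pairs. If the empty set outweighs all other concepts together, and each tag outweighs all pairs together, then the weighted vote needs only two counterexamples. This suggests the following question.

*Can the halving algorithm always be repaired before learning starts, by giving weights to the concepts or by adding further sets as voters?*

We show that the two remedies behave very differently. Let $d=\text{LC-ARB}(\mathcal C)$.

- Weights on $\mathcal C$ do not help in general. There are arbitrarily large classes with $d\le3$ on which every weighting needs $\frac17\log|\mathcal C|$ counterexamples (Theorem 4.1).
- Additional voters always help. Every $\mathcal C$ has a superclass over the same domain whose unweighted halving algorithm identifies each target from $\mathcal C$ after $O(d\log d)$ counterexamples (Theorem 6.2).

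Thus a single fixed voting rule comes within a factor $O(\log d)$ of the optimum on every concept class. We do not know whether this factor can be removed. Only counterexamples are counted, and no claim is made about computation time.

For the second result one would like a probability distribution on sets under which every short sample that is consistent with $\mathcal C$ has large mass. Each counterexample halves the mass, so there could be only few of them. Such distributions need not exist, even for $d=2$. However, a vote among all subsets of $X$ is unaffected when the same constant is added to every weight. We may therefore work with *negative* weights. Our main technical result, Theorem 5.1, constructs a signed measure with the desired property.

The published bounds for a fixed set of voters that we know of depend on the number of voters or on the weight of the target, as in Littlestone and Warmuth (1994). Hanneke, Livni and Moran (2021) achieve $O(d)$ counterexamples with majority votes of concepts, but their learner selects new voters as it proceeds. Ben-David, Pál and Shalev-Shwartz (2009) replace a class by a small family of experts. These experts are algorithms that depend on the order of the examples, and are not subsets of $X$. For forecasting a sequence in a fixed order under logarithmic loss, Ryabko (2019) shows that some prior on the given class is always nearly optimal. By Theorem 4.1 the corresponding statement fails in our model.

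Distributions that give large mass to all realizable samples have been studied in private learning (Beimel, Nissim & Stemmer, 2019; Alon, Moran, Schefler & Yehudayoff, 2024). The obstruction for $d=2$ is due to Feldman and Xiao (2015). Alon et al. bound a parameter called the clique dimension by $O(d\log d)$. Over finite domains our construction gives the same bound for its fractional relaxation.

Sections 2 and 3 contain the definitions and two known lemmas. Section 4 proves the lower bound for weights on $\mathcal C$. The signed measure is constructed in Section 5 and applied to the halving algorithm in Section 6. Section 7 shows that its mass bound is optimal up to a constant factor in the exponent. Section 8 collects the bounds, and Section 9 lists open problems.

## 2. Learning models

Throughout, $X$ is finite, $\mathcal C\subseteq2^X$ is nonempty, and logarithms are binary. Subsets of $X$ are identified with their characteristic functions.

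A *learning algorithm* $A$ assigns a hypothesis $A(x_1,\dots,x_i)\subseteq X$ to every finite sequence of points. If the current hypothesis differs from the target $C_T$, the environment appends to the sequence a *counterexample*, i.e. any point on which the two sets differ. Let $\mathrm{LC}_{\mathcal C}(A)$ be the largest number of counterexamples that can occur for a target $C_T\in\mathcal C$. Then
$$\text{LC-ARB}(\mathcal C):=\min_A \mathrm{LC}_{\mathcal C}(A).$$
This quantity cannot increase when we pass to a subclass, and it is $0$ exactly if $|\mathcal C|=1$.

A *sample* $s$ is a partial function from $X$ to $\{0,1\}$. Its size $|s|$ is the size of its domain. The set of all $H\subseteq X$ that extend $s$ is denoted by $[s]$. The sample is *realizable* if $[s]\cap\mathcal C\ne\emptyset$. For any function $w:2^X\to\mathbf R$ we put
$$w[s]:=\sum_{H\in[s]}w(H).$$

A *weighting* for $\mathcal C$ is a function $w:2^X\to\mathbf R$ that is nonnegative everywhere and positive on $\mathcal C$. The algorithm $\text{HALVING}_w$ keeps the sample $s$ formed by the counterexamples received, with their correct labels, and proposes
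$$\Bigl\{x\in X\ \Bigm|\ \sum_{H\in[s],\,x\in H}w(H)\ \ge\sum_{H\in[s],\,x\notin H}w(H)\Bigr\}.$$
This hypothesis agrees with $s$, so every counterexample is a new point $x$. Let $s'$ be $s$ extended by the correct label of $x$, and let $s''$ be $s$ extended by the other label. Then
$$w[s']\le w[s'']. \tag{1}$$

If $w$ is the indicator function of a class $\mathcal C'\supseteq\mathcal C$, we get the ordinary halving algorithm $\text{HALVING}_{\mathcal C'}$. We consider three ways of choosing the voters:
$$\begin{aligned}
\text{HALV-WEIGHT}(\mathcal C)&:=\min\{\mathrm{LC}_{\mathcal C}(\text{HALVING}_w)\mid w\text{ is a weighting that vanishes outside }\mathcal C\},\\
\text{HALV-SUPER}(\mathcal C)&:=\min\{\mathrm{LC}_{\mathcal C}(\text{HALVING}_{\mathcal C'})\mid \mathcal C\subseteq\mathcal C'\subseteq2^X\},\\
\text{HALV-ARB}(\mathcal C)&:=\min\{\mathrm{LC}_{\mathcal C}(\text{HALVING}_w)\mid w\text{ is any weighting}\}.
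\end{aligned}$$
All three lie between $\text{LC-ARB}(\mathcal C)$ and $\log|\mathcal C|$, and the last is the smallest. In each case the target comes from $\mathcal C$. Added sets only vote.

Finally, $\mathcal C^r$ denotes the class over $r$ disjoint copies of $X$ whose concepts consist of one concept of $\mathcal C$ in each copy. Running one learner per copy shows that $\text{LC-ARB}(\mathcal C^r)\le r\cdot\text{LC-ARB}(\mathcal C)$.

## 3. Combinatorial parameters

A function $\nu:2^X\to\mathbf R$ is an *$m$-local distribution* if its values sum to $1$ and $\nu[s]\ge0$ for every sample with $|s|\le m$. Individual values $\nu(H)$ may be negative. Nevertheless $\nu$ induces a probability distribution on the labelings of any set of at most $m$ points. Such objects are familiar from the hierarchy of Sherali and Adams (1990) and from no-signalling models (Abramsky & Brandenburger, 2011). We define
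$$\text{LOCAL}_m(\mathcal C):=\inf_\nu\ \max\{\log(1/\nu[s])\mid s\text{ is realizable},\ |s|\le m\},$$
where $\nu$ ranges over the $m$-local distributions. The uniform distribution shows that $\text{LOCAL}_m(\mathcal C)\le m$.

The Vapnik-Chervonenkis dimension is at most LC-ARB (Littlestone, 1988). Hence by the lemma of Sauer (1972),
$$\text{LC-ARB}(\mathcal C)\le d\quad\text{implies}\quad|\mathcal C|\le\sum_{i=0}^d\binom{|X|}{i}. \tag{2}$$

**Lemma 3.1.** (Littlestone, 1988). For every nonempty $\mathcal W\subseteq2^X$ there is a set $G\subseteq X$ such that for each $x\in X$ the class $\{H\in\mathcal W\mid H(x)\ne G(x)\}$ is empty or has smaller LC-ARB than $\mathcal W$.

**Proof.** Take the first hypothesis of an optimal algorithm for $\mathcal W$. After the counterexample $x$, the rest of this algorithm learns the indicated class. □

A *query tree over* a sample $s$ is a finite binary tree whose nodes are samples. The root is $s$, and the children of an inner node $t$ are the two extensions of $t$ to some new point. The sets $[t]$ of the leaves partition $[s]$. When we describe such a tree, a query for a point whose label is already known is skipped and the known label is used.

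The next lemma is a weak form of the tree version of Sauer's lemma (Ben-David, Pál & Shalev-Shwartz, 2009; Rakhlin, Sridharan & Tewari, 2015).

**Lemma 3.2.** Let $\mathcal W\subseteq[s]$ and $\text{LC-ARB}(\mathcal W)\le i$. In a query tree over $s$ of depth at most $D$, at most $(D+1)^i$ leaves $t$ satisfy $[t]\cap\mathcal W\neq\emptyset$.

**Proof.** We use induction on $i$, the case $i=0$ being clear. Follow the path whose answers are given by the set $G$ of Lemma 3.1. At most $D$ subtrees branch off this path. The members of $\mathcal W$ that enter one of them, if there are any, form a class with LC-ARB at most $i-1$. The count is therefore at most $1+D(D+1)^{i-1}\le(D+1)^i$. □

## 4. A lower bound for weights on the concept class

In $\text{TAGGED-SINGLETON}_n$ a sequence of tags holds the majority one after another, and the adversary rejects them in turn. We build a class with so many almost disjoint copies of this arrangement that no weighting can repair all of them.

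**Theorem 4.1.** For all $k\ge3$ and $r\ge1$ there is a class $\mathcal C$ of $3^{4kr}$ concepts over at most $r3^{7k}$ points such that
$$\text{LC-ARB}(\mathcal C)\le3r\qquad\text{and}\qquad\text{HALV-WEIGHT}(\mathcal C)\ge kr\ge\tfrac17\log|\mathcal C|.$$

**Proof.** First let $r=1$. Put $q:=3^k$ and $P:=\mathbf F_q^4$. The number of affine lines in $P$ is $q^3(q^3+q^2+q+1)$, which is between $q^6$ and $2q^6$. Name the points of each line $\ell$ by the strings in $\{1,2,3\}^k$, and let $\ell(u)$ be the set of points of $\ell$ whose name starts with $u$.

A *marking* assigns a string $a(\ell)\in\{1,2,3\}^k$ to each line. Given a marking, let $B_i(\ell):=\ell(u)$, where $u$ consists of the first $i$ digits of $a(\ell)$. The domain $X$ consists of the following subsets of $P$:

- the sets $B_1(\ell)$;
- the *tags* $B_i(\ell)\setminus B_{i+1}(\ell)$ for $1\le i<k$;
- the one-element sets.

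Thus $|X|\le2kq^6+q^4\le q^7$. For each $p\in P$ there is one concept $\{x\in X\mid p\in x\}$. These concepts are distinct, and we identify them with the points of $P$.

For the upper bound, let $V\subseteq P$ be the set of concepts that are still consistent, and propose $\{x\mid V\subseteq x\}$. Every counterexample $x$ is positive, and it replaces $V$ by the nonempty proper subset $V\cap x$. Sets from different lines share at most one point, and sets from the same line are nested or disjoint. Hence after the first counterexample $V$ is always a member of $X$. A strictly decreasing chain in $X$ has at most three members, namely a set $B_1(\ell)$, a tag and a one-element set. So $\text{LC-ARB}(\mathcal C)\le3$ for every marking.

Now we choose the marking. For positive weights $w$ on $P$ and a line $\ell$, construct a string $g_w(\ell)$ digit by digit. Extend the current prefix $u$ by the digit $j$ for which $\ell(uj)$ has the least weight, taking the smallest digit in case of a tie. The whole map $g_w$ is determined by the signs of the linear forms $w(\ell(uj))-w(\ell(uj'))$ with $j<j'$. These are at most $3q^7$ forms in $q^4$ variables.

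The maximal number $F(M,N)$ of sign patterns of $M$ linear forms in $N$ variables satisfies $F(M,N)\le F(M-1,N)+2F(M-1,N-1)$, and hence $F(M,N)\le(2M+1)^N$. So there are at most $(7q^7)^{q^4}$ different maps $g_w$. A uniformly random marking differs from a given map on every line with probability at most $(1-1/q)^{q^6}\le e^{-q^5}$. Since $7q^7<e^q$ for $q\ge27$, some marking agrees with each of the maps $g_w$ on at least one line. We fix such a marking.

Given $w$, the adversary takes a line $\ell$ with $a(\ell)=g_w(\ell)$. Write $B_i$ for $B_i(\ell)$. Then
$$w(B_1)\le w(P)/3\qquad\text{and}\qquad w(B_{i+1})\le w(B_i)/3\quad(1\le i<k).$$
The target is the single point of $B_k$. The first hypothesis omits $B_1$, so $B_1$ can be given as a positive counterexample. Whenever the set of consistent concepts is $B_i$ with $i<k$, the tag $B_i\setminus B_{i+1}$ wins the vote. It is given as a negative counterexample, and $B_{i+1}$ remains. This produces $k$ counterexamples.

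For general $r$ we take $\mathcal C^r$, and the adversary treats the copies in turn. When it reaches a new copy, the weights of the consistent concepts induce positive marginal weights on that copy, and the same strategy applies. Finally, $4\log3<7$. □

## 5. The construction of local distributions

We begin with an example. Let $\mathcal C$ consist of the $n$ singletons. Fix $Q\ge2m$ and put $\nu(\{i\}):=1/Q$ and $\nu(\emptyset):=1-n/Q$. For large $n$ the last value is very negative. But a sample of $j\le m$ negative examples has mass $1-j/Q\ge1/2$, and every other realizable sample has mass $1/Q$. Thus $n$ has disappeared from the bounds.

Here an optimal learner needs no counterexample to find $\emptyset$, and one to find a singleton. In general we shall charge a factor $1/Q$ for each counterexample.

**Theorem 5.1.** Let $\text{LC-ARB}(\mathcal C)\le d$, where $d\ge1$, and let $m\ge1$. Put
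$$Q:=12d^3(m+4d^4).$$
Then there is an $m$-local distribution $\nu$ such that $\nu[s]\ge\frac12Q^{-d}$ for every realizable sample $s$ with $|s|\le m$.

The proof starts by ranking sets that need not belong to $\mathcal C$. Related notions underlie the irreducibility method of Ghazi, Golowich, Kumar and Manurangsi (2021) and Lyu (2025). The closest is the rank of Moran and Yan (2026), for which they prove counterparts of Lemma 5.2. The replacement of an equivalence query by a few point queries in Lemma 5.3 follows an idea found in Hegedűs (1995). The definition of $\nu$ is a Möbius inversion (Rota, 1964), suggested by evaluating the characteristic polynomial of a hyperplane arrangement at $Q$ in place of the field size. The main new step is Lemma 5.4, which shows that a polynomially large $Q$ suffices.

**Proof.** Fix an algorithm $A$ with $\mathrm{LC}_{\mathcal C}(A)\le d$. A sequence $\sigma=(x_1,\dots,x_j)$ is a *run for* a set $H\subseteq X$ if, for every $i\le j$, the sets $H$ and $A(x_1,\dots,x_{i-1})$ differ at $x_i$. Whether $\sigma$ is a run for $H$ depends only on the values of $H$ at the points of $\sigma$. The *rank* $\mathrm{rk}(H)$ is the supremum of the lengths of the runs for $H$. It may be infinite. Put
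$$\mathcal H:=\{H\subseteq X\mid \mathrm{rk}(H)\le d\}.$$
Then $\mathcal C\subseteq\mathcal H$. For each $H\in\mathcal H$ fix a longest run $\sigma_H$, and let the sample $z_H$ be the restriction of $H$ to the points of $\sigma_H$.

**Lemma 5.2.** Let $H\in\mathcal H$.

a) If $\sigma$ is a run for $H$ of length $\mathrm{rk}(H)$, then $H=A(\sigma)$.

b) If $G\in[z_H]$ and $G\ne H$, then $\mathrm{rk}(G)>\mathrm{rk}(H)$.

c) For $i\ge0$, the class $\{G\in[z_H]\mid \mathrm{rk}(G)\le \mathrm{rk}(H)+i\}$ has LC-ARB at most $i$.

d) The first hypothesis $H_0$ of $A$ has rank $0$, and $z_{H_0}$ is the empty sample. The class of all sets of rank at most $j$ has LC-ARB at most $j$.

**Proof.** a) Otherwise $\sigma$ could be extended to a longer run.

b) The sequence $\sigma_H$ is a run for $G$. It can be extended, since $G\ne H=A(\sigma_H)$.

c) Run $A$ as if it had already received $\sigma_H$. For a target $G\in[z_H]$, the sequence $\sigma_H$ followed by the new counterexamples is a run for $G$.

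d) There is no counterexample to $H_0$ when the target is $H_0$. Now apply c) to $H_0$. □

Call a sample $t$ *void* if $[t]\cap\mathcal H=\emptyset$. Call it *centered at* $H$ if $H\in\mathcal H\cap[t]$ and $t$ extends $z_H$. Put $D:=2d^3$.

**Lemma 5.3.** Over every sample $s$, of any size, there is a query tree of depth at most $D$ all of whose leaves are void or centered.

**Proof.** We proceed in phases, and stop when the current sample is void or centered. Let $t$ be the sample at the start of a phase. Let $j\le d$ be the least rank in $[t]$, and let $\mathcal W$ consist of the members of $[t]$ of rank $j$. By Lemma 5.2 d), $\text{LC-ARB}(\mathcal W)\le j$.

As long as the current sample $u$ is such that $\mathcal W':=\mathcal W\cap[u]$ has at least two members, we carry out the following round. Let $G$ be the set that Lemma 3.1 provides for $\mathcal W'$. Then $G\in[u]$, since otherwise all members of $\mathcal W'$ would differ from $G$ at one and the same point. Hence $\mathrm{rk}(G)\ge j$, and $G$ has a run $\sigma$ of length exactly $j$. Query the points of $\sigma$. There are two cases.

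I. Some answer differs from $G$. Then the remaining part of $\mathcal W'$ is empty or has smaller LC-ARB.

II. All answers agree with $G$. Then $\sigma$ is a run for every remaining member of $\mathcal W'$. By Lemma 5.2 a) each of these equals $A(\sigma)$, so at most one remains.

After at most $j$ rounds, at most one member of $\mathcal W$ is left. If there is such a member $H$, query the at most $j$ points of $z_H$. If all answers agree with $H$, the sample is now centered at $H$. In every other case no member of $\mathcal W$ is left, so the least rank has increased.

The phase uses at most $j^2+j$ queries, and each value of $j$ occurs in at most one phase. The depth is therefore at most
$$\sum_{j=0}^d(j^2+j)=\frac{d(d+1)(d+2)}3\le D.\qquad\square$$

Now we define $\nu$. It vanishes outside $\mathcal H$, and on $\mathcal H$ it is determined by the equations
$$\nu[z_H]=Q^{-\mathrm{rk}(H)}\qquad(H\in\mathcal H). \tag{3}$$
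By Lemma 5.2 b), the equation for $H$ involves only $\nu(H)$ and values at sets of larger rank. So (3) has a unique solution, which is obtained by going through the ranks downwards from $d$. The equation for $H_0$ says that the values of $\nu$ sum to $1$. Void samples have mass $0$. We also note that
$$Q\ge4(D+1)\bigl(m+(d+1)D\bigr). \tag{4}$$

**Lemma 5.4.** If $t$ is centered at a set $H$ of rank $j$, and $|t|\le m+(j+1)D$, then
$$\tfrac12Q^{-j}\le\nu[t]\le Q^{-j}.$$

**Proof.** We use downward induction on $j$. Assume the claim for all ranks from $j+1$ to $d$. For $j=d$ nothing is assumed.

Let $x_1,\dots,x_r$ be the points labeled by $t$ but not by $z_H$. Then $r\le m+(d+1)D$. For $1\le a\le r$, let $u_a$ be the extension of $z_H$ that agrees with $t$ on $x_1,\dots,x_{a-1}$ and disagrees with $t$ on $x_a$. The sets $[t],[u_1],\dots,[u_r]$ partition $[z_H]$. Therefore, by (3),
$$\nu[t]=Q^{-j}-\sum_{a=1}^r\nu[u_a]. \tag{5}$$

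Fix $a$ and take the tree of Lemma 5.3 over $u_a$. Consider a leaf $t'$ that is centered at a set $G$. We have $G\in[u_a]\subseteq[z_H]$ and $H\notin[u_a]$. By Lemma 5.2 b), $\mathrm{rk}(G)=j+i$ for some $i\ge1$. Furthermore
$$|t'|\le|t|+D\le m+(j+i+1)D.$$
Hence the induction hypothesis gives $0<\nu[t']\le Q^{-j-i}$.

Each leaf whose center has rank $j+i$ meets the class $\{G\in[u_a]\mid\mathrm{rk}(G)\le j+i\}$. By Lemma 5.2 c) and Lemma 3.2, there are at most $(D+1)^i$ such leaves. Summing over all leaves and using $Q\ge2(D+1)$, we get
$$0\le\nu[u_a]\le Q^{-j}\sum_{i\ge1}\Bigl(\frac{D+1}Q\Bigr)^i\le\frac{2(D+1)}Q\,Q^{-j}.$$
By (4), the sum in (5) lies between $0$ and $\frac12Q^{-j}$. □

To complete the proof of Theorem 5.1, let $s$ be any sample with $|s|\le m$, and take the tree of Lemma 5.3 over $s$. Its leaves have size at most $m+D$. Each of them is either void, with mass $0$, or centered, with mass at least $\frac12Q^{-d}$ by Lemma 5.4. Hence $\nu[s]\ge0$. If $s$ is realizable, then at least one leaf is not void, and so $\nu[s]\ge\frac12Q^{-d}$. □

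## 6. The halving algorithm with additional voters

In this section $\text{LC-ARB}(\mathcal C)\le d$ with $d\ge1$, and
$$m:=\lceil8d\log(2d)\rceil+2.$$
Since $m\le12d^4$, the number $Q$ of Theorem 5.1 is at most $192d^7\le(2d)^8$. So we have an $m$-local distribution $\nu$ with
$$\nu[s]\ge2^{1-m}\qquad\text{for all realizable }s\text{ with }|s|\le m. \tag{6}$$
We first allow arbitrary weights.

**Theorem 6.1.** $\text{HALV-ARB}(\mathcal C)\le\lceil8d\log(2d)\rceil+1$.

**Proof.** Put $w(H):=c+\nu(H)$ for all $H\subseteq X$, with a constant $c$ so large that all weights are positive. In (1) the sets $[s']$ and $[s'']$ have the same size, so the constant cancels and $\nu[s']\le\nu[s'']$. As $\nu[s']+\nu[s'']=\nu[s]$, we get $\nu[s']\le\nu[s]/2$. After $m$ counterexamples we would have a realizable sample of size $m$ and mass at most $2^{-m}$, contradicting (6). □

Next we remove the weights. This is the main result of the paper.

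**Theorem 6.2.** Let $\mathcal C$ be a concept class over a domain $X$ of size $n$ with $\text{LC-ARB}(\mathcal C)\le d$. Then there is a class $\mathcal C'$ with $\mathcal C\subseteq\mathcal C'\subseteq2^X$ such that $\text{HALVING}_{\mathcal C'}$ identifies every target from $\mathcal C$ after $O(d\log(2d))$ counterexamples. One can choose $\mathcal C'$ with $|\mathcal C'|\le(n+1)^{O(d\log(2d))}$.

**Proof.** If $n<100m$, take $\mathcal C'=\mathcal C$. There are at most $n$ counterexamples, and the size bound follows from (2). So assume $n\ge100m$, and put $K:=\sum_{i\le m}\binom ni$. From $(n/m)^m\le K\le(en/m)^m$ we get
$$100^m\le K\le\min\{2^{n/10},\,n^m\}.$$
Also $|\mathcal C|\le K$ by (2).

We first replace $\nu$ by its Fourier expansion up to degree $m$. For $T\subseteq X$ let $\chi_T(H):=(-1)^{|T\cap H|}$, and put
$$c_T:=\sum_{H\subseteq X}\nu(H)\chi_T(H),\qquad f:=\sum_{|T|\le m}c_T\chi_T.$$
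For $|T|\le m$, the function $\nu$ induces a probability distribution on the labelings of $T$, so $|c_T|\le1$. Hence $|f(H)|\le K$ for all $H$. By orthogonality, $\sum_Hf(H)\chi_T(H)=2^nc_T$ for $|T|\le m$. If $|s|\le m$, the indicator function of $[s]$ is a linear combination of such characters. Therefore
$$f[s]=2^n\nu[s]\qquad(|s|\le m).$$

Form a random class $\mathcal R$ by including each $H\subseteq X$ independently with probability
$$K^82^{-n}\bigl(1+f(H)/K\bigr).$$
This number lies in $[0,1]$. For $|s|\le m$, the random variable $|\mathcal R\cap[s]|$ has mean $K^82^{-|s|}+K^7\nu[s]$ and variance at most $2K^8$. By Chebyshev's inequality, it deviates from its mean by more than $K^5$ with probability at most $2/K^2$. There are at most $2^mK$ samples of size at most $m$, and $2^{m+1}<K$. So we can fix $\mathcal R$ such that no such deviation occurs.

Let $\mathcal C':=\mathcal R\cup\mathcal C$ and $\delta:=2/K^2$. Adding $\mathcal C$ changes each count by at most $K$. Thus for $|s|\le m$,
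$$|\mathcal C'\cap[s]|=K^82^{-|s|}+K^7\bigl(\nu[s]+\eta(s)\bigr)\qquad\text{with }|\eta(s)|\le\delta. \tag{7}$$
For the empty sample this gives $|\mathcal C'|\le2K^8\le2n^{8m}$.

Consider one of the first $m$ counterexamples to $\text{HALVING}_{\mathcal C'}$. By (1) and (7) we have $\nu[s']\le\nu[s'']+2\delta$, and hence
$$\nu[s']\le\nu[s]/2+\delta.$$
After $m$ counterexamples we would have a realizable sample of mass at most $2^{-m}+2\delta<2^{1-m}$. This contradicts (6), so fewer than $m$ counterexamples occur. □

For fixed $d$ the class $\mathcal C'$ has polynomial size. In particular, for the classes of Theorem 4.1 with $r=1$, polynomially many new voters reduce the number of counterexamples from $\Theta(\log n)$ to a constant.

In the prediction model of Littlestone (1988) the learner also sees examples that it classifies correctly. Suppose that the halving algorithm adds these to its sample as well. Then we obtain a bound that depends on the number of trials, but still not on the domain.

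**Corollary 6.3.** For every $T\ge1$ there is a weighting for which this version of the algorithm makes at most $1+d\log\bigl(12d^3(T+4d^4)\bigr)$ mistakes in any $T$ trials with a target from $\mathcal C$.

**Proof.** Take a $T$-local distribution $\nu$ from Theorem 5.1, and add a large constant as in Theorem 6.1. Since $\nu$ is $T$-local, no trial increases the $\nu$-mass of the current sample. Every mistake at least halves it, and it stays at least $\frac12Q^{-d}$. □

## 7. Additional remarks on local distributions

On any fixed set of $m\ge d$ points there are at most $(em/d)^d$ realizable labelings. One might therefore hope to improve Theorem 5.1 to $\text{LOCAL}_m(\mathcal C)=O(d\log(em/d))$, which would remove the logarithm from Theorem 6.2. This improvement is false.

**Theorem 7.1.** For all $d\ge1$ and $m\ge2$,
$$\sup\{\text{LOCAL}_m(\mathcal C)\mid\text{LC-ARB}(\mathcal C)\le d\}=\Theta(\min\{m,\ d\log m\}).$$

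**Proof.** The upper bound $m$ always holds, and for $m<d$ it is the smaller of the two terms. For $m\ge d$, Theorem 5.1 gives the bound $1+d\log(60m^7)=O(d\log m)$.

For the lower bound we use lines in a finite plane, the example with which Feldman and Xiao (2015) separated private from on-line learning. For $q=2^k$, let $\text{LINE}_q$ consist of the graphs of the functions $x\mapsto ax+b$ over the domain $\mathbf F_q^2$. A learner that proposes the intersection of all consistent concepts receives at most two counterexamples.

**Lemma 7.2.** For every probability distribution on the subsets of $\mathbf F_q^2$ there is a sample of size at most $2k$ that is realizable for $\text{LINE}_q$ and has probability at most $2^{3-k}$.

**Proof.** Choose a random line $\ell\in\text{LINE}_q$. Label $k$ independent random points of $\ell$ by $1$, and $k$ independent random points outside $\ell$ by $0$. It suffices to show that each fixed set $H$ extends this sample with probability at most $8/q$.

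Let $p$, $p_\ell$ and $p'_\ell$ be the densities of $H$ in the plane, on $\ell$, and outside $\ell$. The values $ax+b$ for different $x$ are uniform and pairwise independent. So $p_\ell$ has mean $p$ and variance at most $1/(4q)$. Hence $|p_\ell-p|\le1/5$, except with probability at most $7/q$.

We have $p_\ell-p=(1-1/q)(p_\ell-p'_\ell)$. Outside the exceptional case this gives $p_\ell-p'_\ell\le2/5$, and therefore $p_\ell(1-p'_\ell)\le(7/10)^2<1/2$. The probability in question is the expectation of $(p_\ell(1-p'_\ell))^k$, which is at most $2^{-k}+7/q=8/q$. □

Now let $d\ge2$, and put
$$r:=\lfloor d/2\rfloor,\qquad k:=\bigl\lfloor\min\{\tfrac12\log(m/2),\ m/(2d)\}\bigr\rfloor.$$
Assume first that $k\ge4$. With $q=2^k$ we have $2kr+q^2\le m$. The class $(\text{LINE}_q)^r$ has LC-ARB at most $d$.

Given an $m$-local distribution $\nu$, we build a realizable sample one plane at a time. Let $s$ be the part already chosen. If $\nu[s]=0$, we are done. Otherwise, since $|s|+q^2\le m$, conditioning $\nu$ on $s$ gives an ordinary probability distribution on the labelings of the whole next plane. By Lemma 7.2 we can add at most $2k$ examples from that plane and multiply the mass by at most $2^{3-k}$. Consequently
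$$\text{LOCAL}_m\bigl((\text{LINE}_q)^r\bigr)\ge(k-3)r=\Omega(\min\{m,\ d\log m\}).$$

If $k\le3$, then $m<512$ or $m<8d$. In this case the power set of $d$ points gives the lower bound $\min\{m,d\}\ge m/512$. For $d=1$ take the singletons over $m$ points. One of the $m$ complete realizable samples has mass at most $1/m$, which gives the lower bound $\log m$. □

Theorem 7.1 limits the method of Section 6. It is not a lower bound for the halving algorithm itself.

We close with a consequence for the parameters of Alon, Moran, Schefler and Yehudayoff (2024). Put nonnegative weights on the realizable sequences of $m$ examples in such a way that, for every $H\subseteq X$, the sequences consistent with $H$ have total weight at most $1$. Let $\omega_m^*\le2^m$ be the largest possible sum of all weights. The *fractional clique dimension* of $\mathcal C$ is the supremum of those $m$ with $\omega^*_m=2^m$. Alon et al. prove the bound $O(d\log d)$ for the version in which all weights are $0$ or $1$.

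**Corollary 7.3.** If $X$ is finite and $\text{LC-ARB}(\mathcal C)\le d$, where $d\ge1$, then the fractional clique dimension of $\mathcal C$ is at most $\lceil8d\log(2d)\rceil+1$.

**Proof.** Let $m_0:=\lceil8d\log(2d)\rceil+2$ and $m\ge m_0$. Passing from $m_0$ to $m$ multiplies $Q^d$ by at most $(m/m_0)^d\le2^{m-m_0}$. Thus (6) also holds for $m$ and the corresponding $\nu$.

For small $\varepsilon>0$, the function $\mu:=(1-\varepsilon)2^{-|X|}+\varepsilon\nu$ is a probability distribution on $2^X$. It gives every realizable sample of size at most $m$ probability at least $(1+\varepsilon)2^{-m}$. Averaging the constraints over $H\sim\mu$ yields $\omega^*_m\le2^m/(1+\varepsilon)$. □

Finiteness is essential here. Over infinite domains, Alon et al. show that finite fractional clique dimension is equivalent to learnability with pure differential privacy, and this does not follow from finite LC-ARB (Feldman & Xiao, 2015).

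## 8. Summary of the bounds

Table 1 gives the worst case over all classes with $\text{LC-ARB}(\mathcal C)\le d$ on a domain of size $n$, for $d\ge3$ and $n\ge2d$.

*Table 1.* Counterexamples needed by the halving algorithm.

| Voters | Lower bound | Upper bound |
|---|---|---|
| $\mathcal C$, equal weights | $\Omega(d\log(n/d))$ | $O(d\log(n/d))$ |
| $\mathcal C$, best weights | $\Omega(d\log(n/d))$ | $O(d\log(n/d))$ |
| best superclass, equal weights | $d$ | $O(d\log d)$ |
| all subsets, best weights | $d$ | $\lceil8d\log(2d)\rceil+1$ |

The upper bounds in the first two rows follow from (2). Their lower bounds follow from Theorem 4.1, with $r=\lfloor d/3\rfloor$ and the largest $k$ such that $r3^{7k}\le n$, after padding the domain with unused points. If there is no such $k\ge3$, then $n/d$ is bounded and the power set of $d$ points suffices. The power set also gives the lower bounds in the last two rows. The remaining entries are Theorems 6.2 and 6.1.

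## 9. Open problems

The main remaining question is whether $\text{HALV-SUPER}(\mathcal C)=O(\text{LC-ARB}(\mathcal C))$ for every class. By the halving argument and linear programming duality, a linear bound in Corollary 7.3 would imply this for HALV-ARB. It would also answer the question of Alon et al. whether the clique dimension is linear in LC-ARB.

Corollary 6.3 depends on the number of trials. We do not know whether $O(d\log d)$ mistakes can be guaranteed on arbitrarily long sequences when correctly classified examples also eliminate voters.

Finally, the votes in Theorem 6.2 are decided by very small margins. It would be interesting to know whether a nearly linear bound survives if the votes can only be counted approximately.
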